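# DATA PASS BOUNDS FOR RECURSIVE METHODS OF SOLVING ASSIGNMENT PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recursive method solves an $n\times n$ assignment problem by adding rows one at a time, producing optimal primal and dual solutions after each addition. Thompson measured such a method by its number of passes through the data. We bound this number for all recursive methods, randomized or not, that have $B\ge n\log n$ bits of working memory. No complexity hypothesis is used.

When the row order is prescribed, $\Omega(n^2/B)$ passes are necessary in the worst case, whichever optimal duals are produced. When the method chooses the order and produces Thompson's lowest prices, $\Omega(n^3/B^2)$ passes are necessary. With $O(n)$ words of memory, both bounds say that the usual $O(n^3)$ data calls can be reduced by at most logarithmic factors.

For polynomially bounded integer data we also give a randomized recursive method that comes within a factor $O(\log n)$ of the first bound. It does so for all memory sizes from a constant times $n\log n$ up to $n^{3/2}/\log n$ bits.

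**Key Words:** Assignment problems, Recursive algorithm, Area search factor, Time-space tradeoff.

## 1. Introduction

Thompson's recursive method [16] solves the subproblems $P_1,\dots,P_n$ formed by the first $1,\dots,n$ rows of an assignment problem. It keeps only a few words per node, so it must reread the data. Its *area search factor* is the number of data calls divided by the number of data entries. Thompson found this factor to be close to 1 on some problems, to grow with the largest cost, and to depend strongly on the row order. On two rearrangements of one $100\times100$ problem it was 34.48 and 859.48. He suggested introducing the rows in decreasing order of their largest entries.

Shortest path techniques [7, 17] reduce the worst case factor to $O(n)$, still with $O(n)$ words of memory. In this paper we ask how much more can be gained from a better search, a better row order or more memory. For methods with $B\ge n\log n$ bits we prove the following.

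**(a)** With a prescribed order and entries at most $C\le n$, the worst case factor is $\Omega(Cn/B)$. This holds for every rule of choosing among optimal duals (Theorem 1).

**(b)** With the order chosen by the method and the duals chosen as in [16], the worst case factor is $\Omega(n^3/B^2)$. The method may study the whole matrix free of charge before it starts (Theorem 2).

**(c)** For polynomially bounded integer entries and $1\le b\le n$, there is a recursive method with $O(bn)$ words whose expected factor is $O(n/b+\sqrt n\log^2n)$ (Theorem 3).

With Thompson's $O(n)$ words, (a) gives $\Omega(n/\log n)$ passes and (b) gives $\Omega(n/\log^2n)$. Scaling solves $P_n$ alone in the same memory with $O(\sqrt n\log n)$ passes. Thus Thompson's recursion has a polynomial cost that no ordering of the rows removes.

The earlier near-cubic lower bounds known to us for partially dynamic matching and shortest paths [1, 11, 14] concern running time and rest on unproved hypotheses. From such reductions we borrow the idea of a clock with steadily changing weights.

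The closest unconditional result is that of Chakraborty, Kamma and Larsen [6]. They show that a worst case Boolean matrix-vector product needs $\Omega(n^3/B)$ probes when $B$ extra bits are stored, for $n\le B\le n^2/4$. We use their device of hiding one cell in each block. Garg, He, Li, Papakonstantinou and Yang [9] give a general framework for amortized bounds of this type, and cutting a computation into intervals goes back to Borodin and Cook [4]. Section 3 is an argument of this established kind. The new part of the lower bounds is the construction of assignment problems that force the hidden cells to be found repeatedly, under every choice of duals or under every row order. Aryanfard et al. [2] study a similar memory model for dynamic connectivity, with lower bounds for memories smaller than $n$ bits.

The method in (c) stores records of randomly chosen searches. It is related to the stored rectangles of Larsen and Williams [13] and the landmarks of Goldberg and Harrelson [10]. Its analysis uses the symmetry argument known as backwards analysis, and it calls the scaling algorithm of Gabow and Tarjan [8].

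## 2. Notation and Preliminary Results

As in [16], rows are sellers, columns are buyers, and the entries $c_{ij}$ are bids. Bids are nonnegative integers bounded by a fixed polynomial in $n$. A word has $O(\log n)$ bits, logarithms are to base 2, and $n$ is large. We add a dummy column $n+1$ with zero bids.

For a set $R$ of rows, problem $P(R)$ asks for an assignment $M$ of these rows to distinct columns in $\{1,\dots,n\}$ with largest total bid. Unassigned columns, including the dummy, are *free*. A dual solution consists of *prices* $u_i$ for $i\in R$ and *surpluses* $v_j$. By complementary slackness, $M$ and $(u,v)$ are both optimal if and only if

$$u_i+v_j\ge c_{ij}\quad\text{for } i\in R\text{ and all } j, \tag{1}$$

$$u_i+v_{M(i)}=c_{i,M(i)}\ \text{ for } i\in R,\qquad v_j=0\ \text{ for free } j, \tag{2}$$

$$v_j\ge0\quad\text{for all } j. \tag{3}$$

A cell is *tight* if (1) holds with equality. One optimal dual has all its prices lowest and all its surpluses highest [15]. We call it the *lowest price dual*. It is the dual produced by Thompson's method [16, Lemma 3].

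We use the following form of Thompson's dutch auction. It starts from an assignment $M$ and integers $(u,v)$ satisfying (1) and (2).

**The Auction.** Declare the free columns settled. Repeat the following steps until every row of $R$ is settled.

1. Scan the cells $(i,j)$ with $i$ unsettled and $j$ settled in lexicographic order, asking of each whether $c_{ij}\ge u_i+v_j$.
2. At the first yes, end the scan, settle $i$ and $M(i)$, and call $j$ the *father* of $i$.
3. If there was no yes, subtract 1 from $u_i$ and add 1 to $v_{M(i)}$ for every unsettled $i$.

A *path* from an assigned column $j_0$ is a sequence of distinct columns $j_0,\dots,j_r$ of which only the last is free. If $i_h$ is the row assigned to $j_h$, the *loss* of the path is $\sum_{h<r}(c_{i_hj_h}-c_{i_hj_{h+1}})$.

**Lemma 1.** For any integer bids, the auction ends with the surplus of each assigned column equal to the least loss of a path from it. If $M$ is optimal, the result is the lowest price dual.

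*Proof.* Step 3 preserves (2). It lowers $u_i+v_j$ only on cells just found not to be tight, so it preserves (1). The dummy column bounds the prices below, so the auction ends.

For any solution of (1) and (2), summing along a path shows that $v_{j_0}$ is at most the loss. At the end of the auction the fathers give a path of tight cells from every assigned column, and on that path equality holds. Hence the final $v$ is the largest solution of (1) and (2), and $u$ is the smallest. If $M$ is optimal, some solution satisfies (3), and therefore this one does. ∎

**Definition.** A *recursive method* works in steps $k=1,\dots,n$. In step $k$ it adds a row to $R$ and announces optimal primal and dual solutions of $P_k=P(R)$. The matrix is read-only, and a *call* returns one bid. Announcements cannot be reread. The *area search factor* is the number of calls divided by $n^2$.

Thompson's method is of this kind, as is the row-by-row shortest path form of the Hungarian method started from zero duals. Thompson regards the dual of $P_n$ as optional, and our lower bounds do not use it.

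In the lower bounds, a *method with $B$ bits* is restricted only in carrying at most $B$ bits from one step to the next. It knows the step number and may consult an unlimited random string. Computation is free. Its initial memory may be any function of the matrix, so preprocessing is also free.

## 3. Outline of the Lower Bound Argument

We hide about $8B$ random bits in the matrix, so that finding most of them takes a constant fraction of a pass. We then arrange for the announced prices to disclose these bits over and over. The method cannot remember them, so it must search again each time.

Consider $N$ *blocks* of $L$ positions each. Every block has a special position and a bit, all chosen independently and uniformly. A *probe* of a position tells whether it is special. If it is, the probe is a *hit* and also returns the bit.

**Lemma 2.** A deterministic procedure making at most $NL/20$ probes guesses at least $9N/10$ of the bits correctly with probability at most $2^{-N/4}$.

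*Proof.* We may assume that no probe is repeated and no block is probed after its hit. Call a probe early if fewer than $L/2$ probes of its block precede it. Given the past, an early probe hits with probability at most $2/L$. The number $F_0$ of early hits therefore satisfies

$$\mathbb E\,2^{F_0}\le(1+2/L)^{NL/20}\le e^{N/10}.$$

Every other hit follows at least $L/2$ probes of its own block, so there are at most $N/10$ of them. Thus the total number $F$ of hits satisfies $\mathbb E\,2^F\le(2e)^{N/10}$.

Given all the answers, the $N-F$ unseen bits are independent and uniform. At most $2^{0.47N}$ strings lie within Hamming distance $N/10$ of the guess. The probability of success is therefore at most

$$2^{0.47N}\,\mathbb E\,2^{F-N}\le2^{-0.53N}(2e)^{N/10}\le2^{-N/4}.\qquad∎$$

In Sections 3–5 we assume $B\ge n\log n$ and set

$$m=\lfloor n/5\rfloor,\qquad D=\lceil 8B/m\rceil,\qquad L=\lfloor m/D\rfloor,\qquad N=mD. \tag{4}$$

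The hypotheses of the theorems will ensure $D\le m$. Then

$$40\log n\le D\le 49B/n,\qquad L\ge m/(2D),\qquad N\ge8B,\qquad NL\ge m^2/2. \tag{5}$$

Let $X$ be a set of $m$ indices, called *readers*. There is one block for each pair $(x,g)$ with $x\in X$ and $g\in\{1,\dots,D\}$. Its special position is $\rho(x,g)$ and its bit is $y(x,g)$. Let $g(t)\in\{1,\dots,D\}$ be congruent to $t$ modulo $D$.

Suppose a matrix is built from the blocks so that each bid is either constant or determined by one probe. Fix step numbers $k_1<\dots<k_T$. Also fix a rule that turns the announcement of step $k_t$ into guesses for the $m$ bits $y(x,g(t))$. A run is *revealing* if, for every $t$, at most $m/10$ of these guesses are wrong.

**Lemma 3.** For any method with $B$ bits, the probability that its run is revealing and makes fewer than $\lfloor T/D\rfloor m^2/40$ calls is at most $n2^{-B}$.

*Proof.* Fix the random string. Take $\lfloor T/D\rfloor$ disjoint *periods*, each consisting of $D$ consecutive values of $t$. A period starting at $t$ occupies steps $k_t$ through $k_{t+D-1}$ and yields one guess for each of the $N$ bits.

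Fix a period and one of the $2^B$ possible memory contents. Start the method at the beginning of the period with this content, and stop it if it tries to exceed $m^2/40\le NL/20$ calls. This is a procedure of the kind treated in Lemma 2. Hence the probability that some memory content yields $9N/10$ correct guesses is at most $2^{B-N/4}\le2^{-B}$.

There are at most $n$ periods. Outside an event of probability $n2^{-B}$, a revealing run therefore makes more than $m^2/40$ calls in every period. ∎

## 4. Worst Case for a Prescribed Row Order

Here the method may announce any optimal dual, so the construction must constrain prices from both sides. A hidden 1 will push a reader's price up, and a hidden 0 will hold it down.

Let $1\le T\le m$. Each of the following indices names both a row and a column:

* the readers $x\in X$;
* the *relays* $a(g,\rho)$ and $a'(g,\rho)$, for $g\le D$ and $\rho\le L$;
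* the *clock* indices $p_t$ and $q_t$, for $t\le T$.

Write $A_g$ and $A'_g$ for the two kinds of relays with first argument $g$, and $A$ and $A'$ for their unions. There are at most $5m\le n$ indices. We complete the matrix with zero rows and columns. The nonzero bids are

$$
\begin{aligned}
c_{zz}&=T &&\text{for } z\in X\cup A\cup A'\cup\{p_1,\dots,p_T\},\\
c_{a,p_t}&=T-t+1 &&\text{for } a\in A_{g(t)},\\
c_{q_t,a'}&=t &&\text{for } a'\in A'_{g(t)},\\
c_{x,\,a(g,\rho(x,g))}&=T &&\text{if } y(x,g)=1,\\
c_{a'(g,\rho(x,g)),\,x}&=T &&\text{if } y(x,g)=0.
\end{aligned}\tag{6}
$$

Each bid is constant or determined by one probe. The rows of $X\cup A\cup A'$ come first, then $q_1,p_1,q_2,p_2,\dots,q_T,p_T$, and then the zero rows. Let $k_t$ be the step that adds $q_t$.

**Lemma 4.** In every optimal dual of $P_{k_t}$, each reader $x$ has

$$u_x\ge T-t+1\ \text{ if } y(x,g(t))=1,\qquad u_x\le T-t\ \text{ if } y(x,g(t))=0.$$

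*Proof.* Put $g=g(t)$ and $\lambda=T-t$. We first show that assigning each present row to its own column is optimal. Define prices by

| Row | Price |
|---|---|
| $a\in A_g$ | $\lambda+1$ |
| $a\in A\setminus A_g$ | $\lambda$ |
| $a'\in A'_g$ | $\lambda$ |
| $a'\in A'\setminus A'_g$ | $\lambda+1$ |
| $x\in X$ | $\lambda+y(x,g)$ |
| present clock row | $0$ |

Set $v_z=c_{zz}-u_z$ if row $z$ is present, and $v_z=0$ otherwise. Conditions (2) and (3) hold. All prices are nonnegative, so (1) need only be checked for the last four lines of (6).

* For a cell $(a,p_s)$ with $s<t$, we have $v_{p_s}=T$. For $s=t$, the bid is $\lambda+1=u_a$. For $s>t$, the bid is at most $\lambda\le u_a$.
* For a cell $(q_s,a')$ with $s\le t$, we have $v_{a'}\ge t-1$, and $v_{a'}=t$ when $s=t$.
* A nonzero cell $(x,a)$ requires $u_x\ge u_a$. If $a\in A_g$, then $y(x,g)=1$ and the prices are equal. Otherwise $u_a=\lambda\le u_x$.
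* A nonzero cell $(a',x)$ requires $u_{a'}\ge u_x$. If $a'\in A'_g$, then $y(x,g)=0$ and the prices are equal. Otherwise $u_{a'}=\lambda+1\ge u_x$.

Thus the diagonal assignment is optimal, and every optimal dual satisfies (2) with it. In particular, every optimal dual has $v_{p_t}=0$, because column $p_t$ is free. It also has $u_{q_t}=0$, because $c_{q_tq_t}=0$.

Now take any optimal dual. If $y(x,g)=1$, let $a=a(g,\rho(x,g))$. Cells $(x,a)$ and $(a,p_t)$ give

$$u_x\ge T-v_a=u_a\ge\lambda+1.$$

If $y(x,g)=0$, let $a'=a'(g,\rho(x,g))$. Cells $(a',x)$ and $(q_t,a')$ give

$$u_x=T-v_x\le u_{a'}=T-v_{a'}\le\lambda.\qquad∎$$

**Theorem 1.** There is a constant $\gamma>0$ with the following property. Let $C\le n$ be an integer and let $n\log n\le B\le\gamma Cn$. There is a distribution of $n\times n$ problems with bids in $\{0,\dots,C\}$ such that every recursive method with $B$ bits that takes the rows in the given order, with probability at least $1-1/n$, either makes a wrong announcement or has area search factor at least

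$$\gamma\,Cn/B.$$

*Proof.* Use (6) with $T=\min(C,m)\ge C/6$. For small $\gamma$, (5) gives $D\le T\le m$. Guess $y(x,g(t))=1$ exactly when the price announced for $x$ in step $k_t$ exceeds $T-t$. By Lemma 4, every correct run is revealing. Lemma 3 now gives the result, since $n2^{-B}\le1/n$ and

$$\Big\lfloor \frac TD\Big\rfloor\frac{m^2}{40n^2}=\Omega(Cn/B).\qquad∎$$

The dependence on $C$ is a worst case counterpart of the maximum cost effect that Thompson observed on random problems.

The construction also defeats the rule of sorting rows by their largest entries. Add $(T+1)(n-i)$ to each nondummy bid of row $i$. The rule then selects the order above. For $k<n$ the optimal prices merely shift by these known constants, and the bids are $O(n^2)$.

## 5. Worst Case for Every Row Order

A method that chooses its order can take the clock rows of Section 4 first. We therefore put the clock in the columns, where it advances whichever row is added. We use only the last few steps, when too few rows are missing to disturb most readers.

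Keep the parameters (4) and set $T=\lfloor L/20\rfloor$. There are $n-T$ *regular* indices, each naming a row and a column. They include the readers $X$ and the relays $A$. The other $T$ rows are *fillers*, and the other $T$ columns are $p_1,\dots,p_T$. The bids are

$$c_{ij}=h_j+e_{ij},\qquad h_j=2T\ \text{ for regular } j,\qquad h_{p_t}=2(T-t), \tag{7}$$

where $e_{ij}=0$ except that

$$
\begin{aligned}
e_{zz}&=T&&\text{for regular } z,\\
e_{a,p_t}&=t&&\text{for } a\in A_{g(t)},\\
e_{x,\,a(g,\rho(x,g))}&=T&&\text{if } y(x,g)=1.
\end{aligned}\tag{8}
$$

Cells in the last line are called *marked*. Every bid is at most $3T\le n$, and is constant or determined by one probe.

Let $k_t=n-T+t-1$ for $1\le t\le T$. Given a set $R$ of rows, call reader $x$ *spoiled* if $x\notin R$, or if some marked cell $(x,a)$ has $a\notin R$.

**Lemma 5.** Let $R$ be any set of $k_t$ rows, and let $x$ be an unspoiled reader. In the lowest price dual of $P(R)$, we have $u_x\ge h_{p_t}+t$ if and only if $y(x,g(t))=1$.

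*Proof.* Put $g=g(t)$ and $\eta=h_{p_t}$. Call the regular columns and $p_1,\dots,p_{t-1}$ *open*. There are exactly $k_t$ open columns. Assign each regular row of $R$ to its own column, and assign the fillers in $R$ to the remaining open columns in any way.

To prove this assignment optimal, put $u_i=\eta+\alpha_i$ for $i\in R$, where

| Row | $\alpha_i$ |
|---|---|
| relay in $A_g$ | $t$ |
| other relay | $t-1$ |
| unspoiled reader $i$ | $t-1+y(i,g)$ |
| spoiled reader | $T$ |
| any other row | $0$ |

For an open column $j$, put $v_j=h_j-\eta+\beta_j$. Here $\beta_j=T-\alpha_j$ if $j$ is regular and $j\in R$, and $\beta_j=0$ otherwise. All other columns get $v_j=0$. Every $\alpha_i$ and $\beta_j$ lies in $[0,T]$. Conditions (2) and (3) hold, and so does (1) on the dummy column.

On an open column, (1) reads $\alpha_i+\beta_j\ge e_{ij}$. This is clear when $e_{ij}=0$ or $i=j$. For a cell $(a,p_s)$ with $s<t$, it follows from $\alpha_a\ge t-1$. For a marked cell $(i,a)$ with $i$ spoiled, it follows from $\alpha_i=T$. If $i$ is unspoiled, then $a\in R$ and we need $\alpha_i\ge\alpha_a$. This holds because $a\in A_g$ implies $y(i,g)=1$.

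On a column $p_s$ with $s\ge t$, (1) reads $\alpha_i+2(s-t)\ge e_{i,p_s}$. Only the relays $i\in A_{g(s)}$ need checking. For $s=t$ we have equality. For $s>t$ the left side is at least $t-1+2(s-t)\ge s$.

Thus the assignment and this dual are optimal. If $y(x,g)=0$, this dual has $u_x=\eta+t-1$, and the lowest price is no greater.

If $y(x,g)=1$, let $a=a(g,\rho(x,g))$, which lies in $R$. Every optimal dual has $v_{p_t}=0$, and hence $u_a\ge\eta+t$. It also has

$$u_x+v_a\ge c_{xa}=c_{aa}=u_a+v_a.$$

Therefore $u_x\ge\eta+t$. ∎

**Theorem 2.** There is a constant $\gamma>0$ with the following property. Let $n\log n\le B\le\gamma n^{3/2}$. There is a distribution of $n\times n$ problems with bids in $\{0,\dots,n\}$ such that every recursive method with $B$ bits, however it chooses its rows, with probability at least $1-1/n$ either fails to announce the lowest price dual at some step or has area search factor at least

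$$\gamma\,n^3/B^2.$$

*Proof.* For small $\gamma$, (5) gives $20D^2\le m$, so $T\ge D$. Use the bids (7).

The number of marked cells in a relay column is binomial with mean $m/(2L)\le D$. By the Chernoff bound it exceeds $2D$ with probability at most $e^{-D/3}$. Since $D\ge40\log n$, with probability at least $1-1/(2n)$ no column has more than $2D$ marked cells. Assume this is so.

At step $k_t$ at most $T$ rows are missing, and each spoils at most $2D$ readers. Hence at most $2DT\le m/10$ readers are spoiled. This bound holds simultaneously for all possible sets of missing rows. It therefore does not matter how the method's order depends on the matrix.

Guess $y(x,g(t))=1$ exactly when step $k_t$ announces for $x$ a price of at least $h_{p_t}+t$. By Lemma 5, every run that announces lowest price duals is revealing. Lemma 3 gives the result, since $n2^{-B}\le 1/(2n)$ and

$$\lfloor T/D\rfloor=\lfloor m/(20D^2)\rfloor=\Omega(n^3/B^2).\qquad∎$$

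## 6. A Recursive Method That Uses Extra Memory

We now show that the dependence on $B$ in Theorem 1 is essentially correct. In this section the memory limit applies at all times, including within a step. The idea is that a search rejects many cells but accepts few, so everything it learned can be stored in $O(n)$ words.

**Definition.** A *round* is a deterministic procedure with these properties.

(i) Its starting state and working memory occupy $O(n)$ words.

(ii) It learns about the bids only through questions "is $c_{ij}\ge\theta$?", and at most $n$ of the answers are yes.

(iii) Whichever of its cells are called when asked about, $O(n)$ further words suffice to answer all later questions about those cells without another call, and to supply the bid when the answer is yes.

The auction is a round. Each yes settles a row, which gives (ii). For (iii), note that the called cells of an unsettled row $i$ lie in settled columns, whose surpluses no longer change. Keep the position and bid of the called cell with largest $c_{ij}-v_j$, taking the least $j$ in a tie. If another called cell of the row were tight, the kept cell would also be tight and would come earlier in the scan. So any question about another called cell has the answer no.

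The *record* of a round consists of its starting state and the positions and bids of the cells that received a yes. It occupies $O(n)$ words. From the record we can replay the round without calls, since all questions about unlisted cells were answered no. The *threshold* of a cell in a round is the least $\theta$ asked about it, or $\infty$ if none was asked.

**Lemma 6.** Suppose some records are stored. A new round can be executed and recorded in $O(n)$ further words, calling only cells whose threshold is strictly lower than in every stored round, and calling each at most once. If the new round and $r$ of the stored rounds are independent and identically distributed, the expected number of calls is at most $n^2/(r+1)$.

*Proof.* To answer "is $c_{ij}\ge\theta$?", replay the stored rounds. Suppose one of them asked about this cell with some $\theta'\le\theta$. Then either its record lists the bid, or $c_{ij}<\theta'\le\theta$. In both cases no call is needed.

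Otherwise $\theta$ is below all the stored thresholds. Replay the new round up to the present, to see whether an earlier question about this cell was also below them. If so, the cell has been called and (iii) applies. If not, call it.

For the last claim, one given member of $r+1$ independent, identically distributed thresholds is the strict minimum with probability at most $1/(r+1)$. Sum over the cells. ∎

We need the following facts about the algorithm of Gabow and Tarjan [8, Section 2], stated for maximization. For a square problem it returns an optimal assignment $M$ and polynomially bounded integers $u_i,v_j$ with

$$u_i+v_j\ge(n+1)c_{ij}-1\ \text{ on all cells},\qquad u_i+v_j=(n+1)c_{ij}\ \text{ on } M. \tag{9}$$

It performs $O(\sqrt n\log n)$ depth-first searches and Hungarian searches. Between searches it needs only the current scale, matching and dual variables. It consults a bid only to test whether an unmatched cell is *eligible*, that is, whether the rounded bid has the largest value that the current dual variables permit. This is a question of the form in (ii).

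Each of these searches is a round. A depth-first search need only test cells in unvisited columns. It tests each cell at most once, and each yes visits a new column.

A Hungarian search tests cells from rows inside its forest to columns outside, and each yes adds a column. Let it scan lexicographically and change the duals one unit at a time, as the auction does. The slacks of the tested cells in an outside column fall together. Property (iii) follows as for the auction, by keeping in each outside column the called cell of least slack, with the least row index in a tie.

**Lemma 7.** For any $s$, an optimal assignment and the lowest price dual of $P_s$ can be found in $O(n)$ words with $O(\sqrt n\log n)$ rounds and no other calls.

*Proof.* Treat the rows after $s$ as zero, run the algorithm of [8], and discard those rows. What remains of $M$ is optimal for $P_s$.

Define $\bar c_{ij}=(n+1)c_{ij}$ on $M$ and $\bar c_{ij}=(n+1)c_{ij}-1$ elsewhere, including the dummy column. Add a constant to all $u_i$ and subtract it from all $v_j$, so that $u\ge0$ and $v\le0$. Then set $v_j=0$ on the free columns. By (9), conditions (1) and (2) hold for $\bar c$.

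Run the auction on $\bar c$. This is one more round. A path $j_0,\dots,j_r$ with loss $\ell$ under $c$ has loss $(n+1)\ell+r$ under $\bar c$, where $1\le r\le n$. By Lemma 1, dividing the final surpluses by $n+1$ and rounding down gives the surpluses of the lowest price dual. The prices follow from (2), since (9) supplies the bids on $M$. ∎

**Theorem 3.** For every $b$ with $1\le b\le n$ there is a randomized recursive method that takes the rows in the given order, uses $O(bn)$ words, and always announces an optimal assignment and the lowest price dual. On every problem with polynomially bounded nonnegative integer bids, its expected area search factor is $O(\sqrt n\log^2n)$ for an initial set-up, plus at most

$$\frac n{b+1}+2$$

for the $n$ steps.

*Proof.* We describe in turn a perturbation, the steps, and the set-up.

*Perturbation.* We use the isolation argument of Klivans and Spielman [12]. Choose $\xi_1,\dots,\xi_n$ independently and uniformly from $\{1,\dots,n^4\}$. Work with the bids

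$$c^*_{ij}=4n^6c_{ij}+\xi_i\,j\qquad(j\le n),$$

leaving the dummy bids zero. The added terms change the value of an assignment, or the loss of a path, by at most $n^6$. Hence an optimal assignment for $c^*$ is optimal for $c$. By Lemma 1, the required surpluses are the integers nearest to $v^*_j/(4n^6)$. The prices follow from (2), using $c_{i,M(i)}=\lfloor (u^*_i+v^*_{M(i)})/(4n^6)\rfloor$.

Fix $k$, a row $i\le k$, and all the $\xi$'s except $\xi_i$. The best value in $P_k$ of an assignment sending $i$ to $j$ is an affine function of $\xi_i$ with slope $j$. The maximum of these $n$ functions has fewer than $n$ breakpoints, and elsewhere row $i$ has a unique optimal column. Summing over $i$ and $k$, all the $P_k$ have unique optimal assignments with probability at least $1-1/n$. From now on we drop the stars.

*The steps.* Start with $v=0$. In step $k$, read row $k$, choose $\ell\le n$ maximizing $c_{k\ell}-v_\ell$, and let $u_k$ be this maximum. Perform Thompson's backshift: give column $\ell$ to row $k$, and move each displaced row to its father until a free column is reached. This column is not the dummy. Indeed, the other bids are positive and $P_{k-1}$ has a free nondummy column, so all prices are positive and no dummy cell is tight.

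Conditions (1)–(3) now hold for $P_k$. Run the auction, which gives the lowest price dual and new fathers. When the optimal assignments are unique, the starting state of this auction is determined by the optimal assignment of $P_k$, the lowest price dual of $P_{k-1}$, and row $k$.

*The set-up.* A *trial for $s$* solves $P_{s-1}$ and $P_s$ by Lemma 7, reads row $s$, and runs the auction from the state just described. This is a valid auction even without uniqueness, because its starting dual is optimal for $P_s$. Insert empty rounds so that every trial has the same number $W=O(\sqrt n\log n)$ of rounds.

For $r=1,\dots,b$, choose $s_r\in\{1,\dots,n\}$ and $w_r\in\{1,\dots,W\}$ independently and uniformly. Perform the trial for $s_r$. Then store two records: that of its round number $w_r$, and that of its final auction. Every round, in the set-up and in the steps, is executed by Lemma 6 with the records stored so far. The memory used is $O(bn)$ words.

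*Number of calls.* Fix the perturbation. Round $w_r$ of trial $r$ and the $r-1$ rounds sampled in earlier trials are independent and identically distributed. By Lemma 6, a uniformly chosen round of trial $r$ makes at most $n^2/r$ calls in expectation. The whole trial therefore makes at most $Wn^2/r+n$. Summing over $r$, the set-up has expected factor at most $W(1+\ln b)+1=O(\sqrt n\log^2n)$.

Suppose the optimal assignments are unique. The auction of a uniformly chosen step and the $b$ stored final auctions are then independent and identically distributed. So the $n$ auctions together make at most $n^3/(b+1)$ calls in expectation. Without uniqueness they make at most $n^3$ calls, and this case has probability at most $1/n$. Reading the new rows takes $n^2$ more calls. ∎

Taking $C=n$ in Theorem 1 and $b=\Theta(B/(n\log n))$ in Theorem 3 gives the following.

**Corollary.** Let the row order be prescribed and the bids lie in $\{0,\dots,n\}$. For a suitable constant $K$ and $Kn\log n\le B\le n^{3/2}/\log n$, the least worst case expected area search factor of an always correct recursive method with $B$ bits is

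$$\Omega(n^2/B)\qquad\text{and}\qquad O(n^2\log n/B).$$

If set-up is not charged, the same bounds hold for all $B$ from $Kn\log n$ to $\gamma n^2$.

## 7. Comparisons with Nonrecursive Methods

By Lemmas 6 and 7, the single problem $P_n$ can be solved with $O(n)$ words and $O(\sqrt n\log n)$ passes. With the same memory, Theorem 2 shows that producing Thompson's prices along the way costs more by a factor $\Omega(\sqrt n/\log^3n)$ in the worst case, even in the best order.

Theorem 1 lets the method choose its duals, and Theorem 2 lets it choose its order. Neither bound survives if it may choose both. To see this, solve $P_n$ first, obtaining $M$ and $(u,v)$. List the rows $i_1,\dots,i_n$ so that $\tau_k=v_{M(i_k)}$ is nonincreasing. For the first $k$ rows, the restriction of $M$ and the dual

$$u_i+\tau_k,\qquad \max(v_j-\tau_k,\,0)$$

satisfy (1)–(3). All $n$ announcements can thus be made without another call. (A related fact is that an optimal assignment can be obtained by serial dictatorship [5].) Such a method is recursive only in form, since it solves the whole problem before its first step.

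## 8. Conclusions

With the linear memory of Thompson's method and of other standard assignment codes [3], a recursive method needs a nearly cubic number of data calls in the worst case. This holds for every choice of duals in a prescribed order, and for the lowest price duals in every order. In a prescribed order, extra memory reduces the number of passes in inverse proportion, up to a logarithmic factor, throughout the range of the Corollary.

The results have three limits. The lower bounds concern methods that produce prices, and say nothing about methods that produce only the assignments or their values. Theorem 3 economizes on data calls only: its replays take polynomial time, but it is not proposed as a fast code. Finally, Theorem 2 is within logarithmic factors of the upper bound only when the memory is nearly linear. We do not know whether, for larger $B$, a well chosen order can reduce the factor from about $n^2/B$ to about $n^3/B^2$.
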